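# Ranking and Clustering with Random Partial Information: A Feedback Arc Set PTAS for Every Orientation of Almost Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback arc set and correlation clustering are much easier to approximate when all pairs of items are compared than when some are missing. Rao et al. (2026) asked, for clustering, how much of this advantage survives when each pair is deleted independently with probability $q$.

We show that for feedback arc set and every fixed $q<1$, the full advantage survives. We give a deterministic polynomial-time approximation scheme that, with high probability over the deletions, works for every orientation of the surviving pairs. In particular, feedback arc set has a PTAS on all orientations of almost all graphs.

We also allow $q$ to tend to $1$ at any rate, provided the complete instance is fixed before the deletions. Here we match the ratios for complete instances up to an additive $O_\varepsilon(n)$. The ratio is $1+\varepsilon$ for feedback arc set. It is $\alpha+\varepsilon$ for min-disagreement correlation clustering, given any $\alpha$-approximation for complete graphs. Our algorithms use only $q$ and the surviving pairs.

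## 1 Introduction

Ranking and clustering are two basic ways to aggregate inconsistent pairwise information (Ailon, Charikar, and Newman 2008). In *feedback arc set*, we order the vertices of a digraph so that as few arcs as possible point backward. In *correlation clustering* (Bansal, Blum, and Chawla 2004), we partition a graph whose edges carry signs. Its *min-disagreement* objective counts the positive edges between clusters and the negative edges inside clusters.

Both problems have good approximations when no pair is missing. Feedback arc set on tournaments is NP-hard (Alon 2006) but has a polynomial-time approximation scheme, or PTAS (Kenyon-Mathieu and Schudy 2007). Correlation clustering on complete graphs has small constant ratios, such as the $1.387$ of García-Soriano and Schohn (2026).

With arbitrary missing pairs, the classical ratios are $O(\log n\log\log n)$ for feedback arc set (Seymour 1995; Even et al. 1998) and $O(\log n)$ for clustering (Demaine et al. 2006). Under the Unique Games Conjecture, feedback arc set has no constant-factor approximation (Guruswami, Manokaran, and Raghavendra 2008).

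Rao et al. (2026) asked whether natural incomplete instances can be approximated nearly as well as complete ones. They proposed deleting each pair of an arbitrary complete instance independently with probability $q$. For min-disagreement and fixed $q$, they obtain an $O(\log\log n)$-approximation in two cases: when the complete instance has polylogarithmic optimum, and when the algorithm also sees the deleted edges. We ask whether the ratio for complete instances can itself be attained in their model.

### 1.1 Our contribution

Write $p=1-q$, and let $\mathcal S_q(G)$ be the distribution obtained by deleting each pair of $G$ independently with probability $q$.

**Feedback arc set.** Our main result has no additive error and no assumption on the optimum. The adversary may even choose the directions after seeing the deletions.

**Theorem 1.** *Let $q\in[0,1)$, $\varepsilon\in(0,1)$, and $H\sim\mathcal S_q(K_n)$. There is a deterministic algorithm for which the following holds with probability at least $1-1/n$ over $H$. For every digraph $D$ on the same vertices whose underlying graph contains $H$, the algorithm, given $D$, returns an ordering of cost at most $(1+\varepsilon)\mathrm{OPT}(D)$ in time $n^{\mathrm{poly}(1/(\varepsilon p))}$.*

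For fixed $q$ this is a PTAS, and $q=1/2$ gives the statement about almost all graphs. The proof uses only one property of $H$.

**Definition 1.** Let $h\ge1$ be an integer and $\gamma\in(0,1]$. A digraph is *$(h,\gamma)$-dense* if any two disjoint vertex sets $S,T$ of size at least $h$ have at least $\gamma|S||T|$ adjacent pairs between them.

**Theorem 2.** *Given $h,\gamma$, $\varepsilon\in(0,1)$, and an $(h,\gamma)$-dense digraph, a deterministic algorithm computes a $(1+\varepsilon)$-approximation for feedback arc set in time $2^{O(h/(\varepsilon^2\gamma^3))}\,n^{\mathrm{poly}(1/(\varepsilon\gamma))}$.*

Tournaments are $(1,1)$-dense, and Theorem 2 extends their PTAS to $h=O(\log n)$ and constant $\gamma$. Every digraph is $(n,1)$-dense, so a polynomial dependence on $h$ would give a PTAS for all digraphs.

The difficulty is that two cheap orderings need not be close. In a tournament, every pair on which they differ is paid for by one of them. When pairs are missing, a vertex can travel far at no cost. We show that distance is still paid for at positions that many vertices cross. Moreover, only $O_{\varepsilon,\gamma}(h)$ vertices can cross any one position cheaply, so these can be optimized exactly.

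**Arbitrary deletion probabilities.** In the next two results, $q$ may depend on $n$. The ratio, the additive error on the observed instance, and the exponent of the running time do not depend on $q$.

**Theorem 3.** *Let $T$ be a fixed tournament, $q\in[0,1)$, and $\varepsilon\in(0,1)$. Given $q$ and $T'\sim\mathcal S_q(T)$, a deterministic algorithm finds in time $n^{\mathrm{poly}(1/\varepsilon)}$ an ordering $\sigma$ such that, with probability at least $1-e^{-n}$,*
$$\mathrm{cost}_{T'}(\sigma)\le(1+\varepsilon)\mathrm{OPT}(T')+O_\varepsilon(n),\qquad \mathrm{cost}_{T}(\sigma)\le(1+\varepsilon)\mathrm{OPT}(T)+O_\varepsilon(n/p).$$

**Theorem 4.** *Suppose min-disagreement correlation clustering on complete graphs has a polynomial-time $\alpha$-approximation, for a constant $\alpha$. Let $G$ be a fixed complete signed graph, $q\in[0,1)$, and $\varepsilon\in(0,1)$ a constant. Given $q$ and $G'\sim\mathcal S_q(G)$, a randomized polynomial-time algorithm finds a clustering $\mathcal C$ such that, with probability $1-O(2^{-n})$,*
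$$\mathrm{cost}_{G'}(\mathcal C)\le(\alpha+\varepsilon)\mathrm{OPT}(G')+O_\varepsilon(n),\qquad \mathrm{cost}_{G}(\mathcal C)\le(\alpha+\varepsilon)\mathrm{OPT}(G)+O_\varepsilon(n/p).$$

The first bound in each theorem becomes multiplicative once the observed optimum exceeds a sufficiently large constant times $n$. Neither gives a constant ratio when that optimum is $o(n)$. Theorem 4 thus complements the result of Rao et al. for small optima. We do not treat their min-max objective.

### 1.2 Related work

The closest work to Theorems 1–3 is the PTAS of Kenyon-Mathieu and Schudy (2007). It allows weights, but every pair must have total weight bounded away from zero. From it we take the combination of single-vertex moves with additive approximation on intervals, and Lemmas 3 and 4 rework its analysis. Dynamic programming over a restricted family of prefixes was used by Braverman and Mossel (2008), Karpinski and Schudy (2010), and Fomin and Pilipczuk (2013). The new ingredients are the choice of that family and the charging argument of Section 2.3.

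Additive approximations for ordering problems are due to Frieze and Kannan (1999) and Arora, Frieze, and Kaplan (2002). Lemma 2 is a sparse version in the spirit of Coja-Oghlan, Cooper, and Frieze (2010).

Theorem 4 uses the de-sparsification idea of Assadi, Khanna, and Putterman (2025), who turn a spectral sparsifier back into a simple graph and cluster that graph. A uniform sample need not be a spectral sparsifier. Lemma 7 provides a substitute, using the Gaussian change-of-measure method of Catoni (2016) and Oliveira (2016).

Bressan et al. (2019) obtain expected cost $3\,\mathrm{OPT}(G)+O(n^3/Q)$ from $Q$ adaptively chosen pairs. Theorem 4 has the same additive order with uniformly random pairs. Shihab, Akter, and Sharma (2026) study edge sampling for weighted clustering. Other work on partial information assumes a planted solution with random noise (Makarychev, Makarychev, and Vijayaraghavan 2015; Mao, Weed, and Rigollet 2018), which we do not.

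### 1.3 Preliminaries

The vertex set is $V$, with $n=|V|\ge2$. Digraphs have no loops or parallel arcs, but may have opposite arcs. Two vertices are *adjacent*, or *neighbors*, if an arc joins them in either direction.

An *ordering* is a bijection $\sigma:V\to[n]$. Its cost is the number of arcs $(u,v)$ with $\sigma(u)>\sigma(v)$. Intervals such as $(l,r]$ are sets of integers. The notation $O_\varepsilon$ hides factors polynomial in $1/\varepsilon$. We take $q$ to be rational and suppress its encoding length.

For a matrix $A$, let $A(S,T)=\sum_{u\in S,v\in T}A_{uv}$ and $\|A\|_\square=\max_{S,T}|A(S,T)|$. Alon and Naor (2006) give a deterministic polynomial-time algorithm that finds $S,T$ with $|A(S,T)|\ge\rho\|A\|_\square$, for an absolute constant $\rho>0$.

We use the Chernoff bound in the following form.

**Lemma 1.** *Let $\xi_e\sim\mathrm{Ber}(w_e)$ be independent, $\varphi_e\in[-1,1]$, and $\theta\in(0,1]$. Put $S=\sum_e\varphi_e(\xi_e-w_e)$ and $\nu=\sum_ew_e|\varphi_e|$. Then $\mathbb E\,e^{\pm\theta S-\theta^2\nu}\le1$. Consequently, $\Pr[|S|>\theta\nu+y/\theta]\le2e^{-y}$.*

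*Proof.* For $|t|\le1$ we have $\mathbb E\,e^{t(\xi_e-w_e)}\le e^{w_e(e^t-1-t)}\le e^{w_et^2}$. Take $t=\pm\theta\varphi_e$, multiply over $e$, and apply Markov's inequality. ∎

## 2 Feedback Arc Set Objective

This section proves Theorems 1–3. We describe a local search and then split the passage from a local optimum to a global one into moves that the search has already tried.

### 2.1 The algorithm

We begin with the subroutine used on intervals.

**Lemma 2.** *Given a digraph with $m\times m$ adjacency matrix $A$, a number $p\in(0,1]$, and an integer $k\ge2$, one can deterministically find in time $m^{\mathrm{poly}(k)}$ an ordering of cost at most*
$$\mathrm{OPT}+O\Big(pm^2/k+k\min_{B\in[0,1]^{m\times m}}\|A-pB\|_\square\Big).$$

*Proof.* Let $\eta=k^{-2}$ and $Q_0=0$. For $0\le t<k^4$, use the Alon–Naor algorithm to find $R_t=\pm\mathbf 1_{S_t}\mathbf 1_{T_t}^\top$ with
$$\langle A/p-Q_t,R_t\rangle\ge\rho\|A/p-Q_t\|_\square,$$
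and set $Q_{t+1}=Q_t+\eta R_t$.

For the analysis, fix a minimizing $B$ and let $\kappa=\|A/p-B\|_\square$. Then
$$\|B-Q_t\|_F^2-\|B-Q_{t+1}\|_F^2\ge2\eta\big(\rho\|A/p-Q_t\|_\square-\kappa\big)-\eta^2m^2.$$
The $\eta^{-2}$ left-hand sides sum to at most $m^2$. Hence some $t$ satisfies
$$\|A/p-Q_t\|_\square\le(\kappa+\eta m^2)/\rho.\tag{1}$$

Consider ordered partitions $V_1,\dots,V_k$ with parts of size at most $\lceil m/k\rceil$, and define
$$\mathrm{back}(Q)=\sum_jQ(V_j,V_1\cup\dots\cup V_{j-1}).$$
Feasibility and $\mathrm{back}(Q_t)$ are determined by the $O(k^5)$ numbers $|V_j|$, $|V_j\cap S_i|$, and $|V_j\cap T_i|$. Inserting vertices one at a time lists all attainable vectors of these numbers, each with a witness, in time $m^{O(k^5)}$. For each $t$, we minimize $\mathrm{back}(Q_t)$ and order the parts internally in any way. We return the best resulting ordering.

Cutting an optimal ordering into consecutive parts gives $\mathrm{back}(A)\le\mathrm{OPT}$. For the index in (1), our partition therefore has
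$$\mathrm{back}(A)\le\mathrm{OPT}+2kp(\kappa+\eta m^2)/\rho.$$
There are no arcs inside parts if $m\le k$. Otherwise there are at most $\sum_jp(|V_j|^2+\kappa)\le2pm^2/k+kp\kappa$. ∎

Fix an ordering $\sigma$ and a parameter $K$. For $x\in\{0,\dots,n\}$, let $P_x=\{v:\sigma(v)\le x\}$. The *candidate set* $C_x$ consists of the vertices $v$ with at most $K$ neighbors at positions strictly between $\sigma(v)$ and $x+\frac12$. Call a set *admissible* if it equals $P_x\triangle Y$ for some $x$ and some $Y\subseteq C_x$.

> **Algorithm 1: Local search**
>
> **Input:** A digraph and parameters $p,k,K$.
> **Output:** An ordering $\sigma$.
>
> Start with any ordering. While one of the following moves lowers the cost, apply it.
>
> 1. Move one vertex to another position.
> 2. Choose an interval of positions, and reorder its vertices by applying Lemma 2 to the digraph they induce.
> 3. Replace $\sigma$ by the cheapest ordering whose prefixes are all admissible.

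There are at most $n^2$ improvements. Move 3 is a shortest-path computation from $\emptyset$ to $V$ through admissible sets, where the step from $U$ to $U\cup\{v\}$ costs the number of arcs from $v$ into $U$.

### 2.2 Comparing two orderings

Fix orderings $\sigma$ and $\tau$. The *endpoints* of a vertex $v$ are $\sigma(v)$ and $\tau(v)$. Its *range* $J_v$ is the closed interval between them. Two distinct vertices *conflict* if the range of each contains an endpoint of the other.

For $x\in\{0,\dots,n\}$, define
$$R_x=\{v:\sigma(v)\le x<\tau(v)\},\qquad L_x=\{v:\tau(v)\le x<\sigma(v)\}.$$
These sets have the same size $a_x$. Moreover, $a_0=a_n=0$ and $|a_x-a_{x-1}|\le1$.

A range containing $x$ either belongs to a vertex of $R_x\cup L_x$ or has right end $x$. So there are at most $2a_x+2$ such ranges, and
$$v\text{ has at most }(2a_{\sigma(v)}+2)+(2a_{\tau(v)}+2)\text{ conflicts.}\tag{2}$$

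For $S\subseteq V$, give $v$ the *key* $\tau(v)-\frac12$ if $v\in S$, and $\sigma(v)$ otherwise. Let $\sigma_S$ be the ordering by keys, and put $\mathrm{gain}(S)=\mathrm{cost}(\sigma)-\mathrm{cost}(\sigma_S)$. Thus $\sigma_\emptyset=\sigma$ and $\sigma_V=\tau$.

**Lemma 3.** *Let $\mathcal P$ be a partition of $V$, and let $\chi$ count the adjacent conflicting pairs that it separates. Then*
$$\mathrm{cost}(\sigma)-\mathrm{cost}(\tau)\le\sum_{S\in\mathcal P}\mathrm{gain}(S)+2\chi.$$

*Proof.* Fix a pair $\{u,v\}$, and let $i(S)$ indicate that $\sigma$ and $\sigma_S$ order it differently. This depends only on $S\cap\{u,v\}$, and $i(\emptyset)=0$. The pair contributes $w\cdot i(S)$ to $\mathrm{gain}(S)$, for a fixed $w\in\{-1,0,1\}$ that is zero if the pair is not adjacent.

If $u,v$ lie in the same part, then $i(V)=\sum_{S\in\mathcal P}i(S)$. The same identity holds if they do not conflict. Indeed, suppose that $J_v$ contains no endpoint of $u$. Each possible key of $u$ then lies on the same side of both possible keys of $v$, so $i(S)$ depends only on whether $u\in S$. For every other pair, the two sides of the identity differ by at most $2$. ∎

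Next we cover the positions where $a_x$ is large by intervals that are not too long and whose boundaries few vertices cross.

**Lemma 4.** *Let $a_0,\dots,a_N$ be nonnegative reals with $a_0=a_N=0$ and $|a_x-a_{x-1}|\le1$. Let $\lambda\ge1$, $\delta\in(0,\frac12]$, and $\Phi=\sum_{x:a_x\ge\lambda}a_x$. There are disjoint intervals $I=(l_I,r_I]\subseteq[N]$, called* windows*, that cover every $x$ with $a_x>\lambda/\delta$. Each has $\mu_I:=\max_{x\in I}a_x>\lambda/\delta$, and*
$$\sum_I|I|^2\le\frac{128\,\Phi}{\delta^4},\qquad\sum_I(a_{l_I}+a_{r_I})\mu_I\le16\,\delta\,\Phi.$$

*Proof.* Set $a_x=0$ for $x>N$. Split the positive integers from left to right into cells $Q_1,Q_2,\dots$. Each cell is the shortest nonempty interval, starting at the first unused integer, whose maximum $m_j=\max_{x\in Q_j}a_x$ is at most $\delta^2|Q_j|$. By minimality,
$$m_j/\delta^2\le|Q_j|\le m_j/\delta^2+1.$$
Let $x_j$ minimize $a_x$ over $Q_j$, and let $\Phi_j$ be the contribution of $Q_j$ to $\Phi$. Put $Q_0=\emptyset$ and $x_0=m_0=\Phi_0=0$. The windows are those intervals $(x_{j-1},x_j]\cap[N]$ on which $a$ somewhere exceeds $\lambda/\delta$.

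Fix such a window $I\subseteq Q_{j-1}\cup Q_j$. Write $M=\max\{m_{j-1},m_j\}$ and $\Psi=\Phi_{j-1}+\Phi_j$, so that $M\ge\mu_I>\lambda/\delta$. The cell attaining $M$ has length at least $M$. It therefore contains at least $M/2$ points with $a_x\ge M/2\ge\lambda$, which gives $M^2\le4\Psi$. Since $|I|\le4M/\delta^2$, we obtain $|I|^2\le64\Psi/\delta^4$.

Now let $i\in\{j-1,j\}$. If $a_{x_i}<\lambda$, then $a_{x_i}<\delta M\le2\delta\sqrt\Psi$. Otherwise every point of $Q_i$ contributes to $\Phi_i$, so $\Psi\ge a_{x_i}|Q_i|\ge a_{x_i}^2/\delta^2$. In both cases $a_{x_i}\le2\delta\sqrt\Psi$. As $a_N=0$, this bound holds at both ends of $I$, and hence $(a_{l_I}+a_{r_I})\mu_I\le8\delta\Psi$.

The values $\Psi$ sum to at most $2\Phi$ over all windows. ∎

### 2.3 Multiplicative upper bounds

We use density twice. First, it makes move 3 efficient.

**Lemma 5.** *In an $(h,\gamma)$-dense digraph, if $K\ge h$, then $|C_x|=O(K/\gamma)$ for every ordering and every $x$.*

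*Proof.* Let $w=\lfloor K/\gamma\rfloor+1\ge h$. Suppose that $h$ members of $C_x$ have positions at most $x-w$. Each has at most $K<\gamma w$ neighbors among the $w$ vertices at positions $(x-w,x]$, contradicting density. So at most $w+h$ members lie in $P_x$. The other side is symmetric. ∎

Second, density pays for the positions that many vertices cross. Call a pair *inverted* if $\sigma$ and $\tau$ order it differently. Let $z(v)$ count the neighbors of $v$ that form an inverted pair with it, and let $Z=\frac12\sum_vz(v)$. An arc on an inverted pair points backward in one of the two orderings, so
$$Z\le\mathrm{cost}(\sigma)+\mathrm{cost}(\tau).\tag{3}$$

**Lemma 6.** *In an $(h,\gamma)$-dense digraph, $\sum_{x:a_x\ge4h}a_x\le8Z/\gamma$.*

*Proof.* Suppose that $a_x\ge4h$. Then $n-x\ge4h$. Let $N_x$ be the set of vertices at $\sigma$-positions $(x,x+2h]$. Its members are of two kinds:

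- If $\tau(u)\le x$, then $u$ is inverted with every vertex of $R_x$.
- If $\tau(u)>x$, then $u$ is inverted with every vertex of $L_x\setminus N_x$.

Both $R_x$ and $L_x\setminus N_x$ are disjoint from $N_x$ and have size at least $a_x/2\ge h$. One of the two kinds has at least $h$ members. Density therefore gives
$$\sum_{u\in N_x}z(u)\ge\gamma h\,a_x/2.$$
Each vertex lies in at most $2h$ sets $N_x$, so the left-hand sides sum to at most $4hZ$. ∎

*Proof of Theorem 2.* Choose $\delta=\Theta(\varepsilon\gamma)$ with a sufficiently small constant and $1/\delta$ an integer. Run Algorithm 1 with $p=1$, $k=\delta^{-5}$, and $K=16h/\delta^2$. Lemmas 2 and 5 give the running time.

Let $\sigma$ be the output and $\tau$ an optimal ordering. Apply Lemma 4 with $\lambda=4h$, and put $\Lambda=4h/\delta$. Lemma 6 gives $\Phi\le8Z/\gamma$.

**Step 1: The partition.** We form the following parts.

- For each window $I$, the part $S_I$ consists of the vertices with both endpoints in $I$.
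- Every other vertex with an endpoint in a window is a *boundary* singleton.
- Every vertex with no endpoint in a window and $z(v)>\Lambda/\delta$ is a *heavy* singleton.
- The remaining vertices form one part $S_0$.

**Step 2: Few conflicts are separated.** A vertex conflicting with a member of $S_I$ has an endpoint in $I$. Thus every separated conflicting pair contains a boundary or heavy vertex.

Assign each boundary vertex to the window $I$ with largest $\mu_I$ among those containing one of its endpoints. Outside the windows we have $a_x\le\Lambda<\mu_I$, so by (2) the vertex has at most $6\mu_I$ conflicts. It has exactly one endpoint in $I$, and so lies in $R_x\cup L_x$ for $x=l_I$ or $x=r_I$. The number of conflicts at boundary vertices is therefore at most
$$\sum_I2(a_{l_I}+a_{r_I})\cdot6\mu_I\le192\,\delta\Phi.\tag{4}$$

A vertex with no endpoint in a window has at most $6\Lambda$ conflicts. For a heavy vertex this is less than $6\delta z(v)$. Altogether, $\chi\le192\delta\Phi+12\delta Z$.

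**Step 3: Move 3 covers $S_0$.** Let $v\in S_0$, and let $u$ be a neighbor with $\sigma(u)\in J_v$. If they do not conflict, then $J_u$ lies strictly between the endpoints of $v$, so the pair is inverted. Hence the number of neighbors of $v$ at $\sigma$-positions in $J_v$ is at most
$$6\Lambda+z(v)\le6\Lambda+\Lambda/\delta\le K.$$

A prefix of $\sigma_{S_0}$ consists of the vertices with key at most $y$, for some $y\in\{0,\frac12,1,\dots,n\}$. Put $x=\lfloor y\rfloor$. Any vertex $v$ on which this prefix differs from $P_x$ belongs to $S_0$. It satisfies either $\sigma(v)\le x<\tau(v)$ or $\tau(v)\le x+1\le\sigma(v)$. In both cases $J_v$ contains all positions strictly between $\sigma(v)$ and $x+\frac12$, so $v\in C_x$.

All prefixes of $\sigma_{S_0}$ are thus admissible. Since move 3 does not improve $\sigma$, we have $\mathrm{gain}(S_0)\le0$.

**Step 4: Combining the bounds.** By move 1, no singleton has positive gain. The ordering $\sigma_{S_I}$ only permutes the vertices at positions in $I$. Move 2 and Lemma 2, with $B=A$, therefore give $\mathrm{gain}(S_I)\le O(|I|^2/k)$. By Lemmas 3 and 4,
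$$\mathrm{cost}(\sigma)-\mathrm{OPT}\le O\Big(\frac{\Phi}{k\delta^4}+\delta\Phi+\delta Z\Big)=O(\delta/\gamma)\,Z.$$
By (3), $Z\le2\,\mathrm{cost}(\sigma)$. Our choice of $\delta$ makes the right-hand side at most $\frac\varepsilon2\mathrm{cost}(\sigma)$, so $\mathrm{cost}(\sigma)\le(1+\varepsilon)\mathrm{OPT}$. ∎

*Proof of Theorem 1.* Let $h=\lceil24\ln n/p\rceil$. By a Chernoff bound, two fixed disjoint $h$-sets have fewer than $ph^2/2$ edges of $H$ between them with probability at most $e^{-ph^2/8}\le n^{-3h}$. There are at most $n^{2h}$ such pairs of sets. So with probability at least $1-1/n$, all of them have density at least $p/2$. Averaging over $h$-subsets extends this to larger sets.

On this event, every digraph whose underlying graph contains $H$ is $(h,p/2)$-dense, and Theorem 2 applies. ∎

### 2.4 Upper bounds for every deletion probability

For small $p$ we cannot afford move 3. Instead we round positions to blocks of length about $1/p$. There are few enough rounded orderings for a union bound with error $O_\varepsilon(n)$.

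*Proof of Theorem 3.* Choose $\delta=\Theta(\varepsilon)$ sufficiently small, with $1/\delta$ an integer. Put $k=\delta^{-5}$ and $\theta=\delta^{10}$. Run Algorithm 1 on $T'$ with parameters $p,k$, omitting move 3.

Fix an optimal ordering $\tau$ of $T$ before sampling. Write $c(\sigma)=p\,\mathrm{cost}_T(\sigma)$ and $c'(\sigma)=\mathrm{cost}_{T'}(\sigma)$.

**Step 1: Rounding.** Let $b=\lceil1/p\rceil$, so $1\le pb\le2$. The *profile* of an ordering $\sigma$ is the vector $s$ with $s_v=\lceil\sigma(v)/b\rceil$. Let $t$ be the profile of $\tau$, and let $M=\sum_v|s_v-t_v|$.

A vertex $v$ lies in at least $|\sigma(v)-\tau(v)|$ inverted pairs. Applying (3) to $T$ gives $\sum_v|\sigma(v)-\tau(v)|\le4\,\mathrm{cost}_T(\sigma)$, and hence
$$M\le4c(\sigma)+n.\tag{5}$$

For $0\le j\le\lceil n/b\rceil$, let $\hat a_j=|\{v:s_v\le j<t_v\}|/b$. Apply Lemma 4 to this sequence with $\lambda=1$, so that $\Phi\le M/b$. The windows are now intervals of blocks, chosen as a function of $s$ alone. Put
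$$W_I=\{v:s_v\in I\},\qquad S_I=\{v:s_v,t_v\in I\}.$$
Partition $V$ into the sets $S_I$ and singletons.

Let $Y$ be the set of pairs $\{u,v\}$ such that $v$ lies in no $S_I$ and one of $s_v,t_v$ lies weakly between $s_u$ and $t_u$. It contains every separated conflicting pair.

An index $j$ lies weakly between $s_u$ and $t_u$ for at most $b(2\hat a_j+2)$ vertices $u$. At most $2b(\hat a_{l_I}+\hat a_{r_I})$ vertices $v$ have exactly one of $s_v,t_v$ in $I$. Counting as in (4), such vertices contribute at most $192\delta\Phi b^2$ pairs to $Y$ in total. Every other singleton contributes at most $6b/\delta$. Therefore
$$p|Y|=O(\delta M+n/\delta),\qquad p\sum_I|W_I|^2=O(M/\delta^4).\tag{6}$$

**Step 2: Concentration for all profiles.** To each profile we attach the following test functions on the arcs of $T$:

1. the indicator of $Y$;
2. the indicator of the arcs inside blocks;
3. the indicator of the arcs $(u,v)$ with $s_u>s_v$;
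4. every function obtained by choosing, for each window, a sign and sets $U_I,U_I'\subseteq W_I$, and giving that sign to the arcs from $U_I$ to $U_I'$, with zero elsewhere.

There are at most $8^n+3\le11^n$ tests per profile. Apply Lemma 1 to each, with
$$y(s)=5n+2\sum_v\ln(1+|s_v-t_v|).$$
Since $\sum_{d\in\mathbb Z}(1+|d|)^{-2}<2.3$, the total failure probability is at most $2(11\cdot2.3\cdot e^{-5})^n\le e^{-n}$.

Assume that no test fails, and let $\xi_e$ indicate that $e$ survives. As $\ln(1+d)\le\sqrt d\le\theta^2d+\theta^{-2}$, every test $\varphi$ of every profile satisfies
$$\Big|\sum_e\varphi_e(\xi_e-p)\Big|\le\theta p\|\varphi\|_1+2\theta M+7n/\theta^3.\tag{7}$$
At most $n/p$ arcs lie inside blocks. Tests 2 and 3, together with (5), thus give
$$|c'(\sigma)-c(\sigma)|\le O(\delta)\,c(\sigma)+O_\varepsilon(n)\quad\text{for every ordering }\sigma.\tag{8}$$

**Step 3: The local optimum.** Now let $\sigma$ be the output. Let $A,A'$ be the adjacency matrices of $T,T'$, and let $\kappa_I$ be the cut norm of $A'-pA$ restricted to $W_I$. By (6) and (7), tests 1 and 4 give
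$$\chi=O(\delta M)+O_\varepsilon(n),\qquad\sum_I\kappa_I=O(\theta M/\delta^4)+O_\varepsilon(n).$$
No singleton has positive gain in $T'$. Move 2 gives $\mathrm{gain}(S_I)\le O(p|W_I|^2/k+k\kappa_I)$. By Lemma 3, (5), and (6),
$$c'(\sigma)\le c'(\tau)+O(\delta)\,c(\sigma)+O_\varepsilon(n).$$

Combining this with (8), both $c(\sigma)$ and $c'(\sigma)$ are at most $(1+O(\delta))c(\tau)+O_\varepsilon(n)$. The bound on $c(\sigma)$ is the second claim. Applying (8) to an optimal ordering of $T'$ gives $\mathrm{OPT}(T')\ge(1-O(\delta))c(\tau)-O_\varepsilon(n)$, which yields the first. ∎

## 3 Min-disagreement Objective

We prove Theorem 4 by constructing a complete instance whose positive edges have nearly the same cuts as those of $G$. We then run the given $\alpha$-approximation on it.

A *correlation matrix* is a positive semidefinite matrix with unit diagonal. For such a matrix $X$ and weights $w$ on unordered pairs, let
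$$\mathrm{cut}_w(X)=\sum_{\{u,v\}}w_{uv}(1-X_{uv}),\qquad|w|=\sum_ew_e.$$
We identify a clustering with the correlation matrix whose entries are $1$ within clusters and $0$ between them.

In this section, $A$ and $A'$ indicate the positive edges of $G$ and $G'$. If $\mathrm{pairs}(\mathcal C)$ counts the pairs inside clusters, then
$$\mathrm{cost}_G(\mathcal C)=2\,\mathrm{cut}_A(\mathcal C)+\mathrm{pairs}(\mathcal C)-|A|.\tag{9}$$

### 3.1 What the sample preserves

The following lemma covers all correlation matrices, so its conclusion can be checked by semidefinite programming.

**Lemma 7.** *For $\delta\in(0,\frac12]$ there is $\beta=\Theta(\delta^{-4})$ with the following property. If $\xi_e\sim\mathrm{Ber}(w_e)$ are independent, then with probability at least $1-2e^{-n}$, every correlation matrix $X$ satisfies*
$$|\mathrm{cut}_\xi(X)-\mathrm{cut}_w(X)|\le\delta\,\mathrm{cut}_w(X)+\beta n.$$

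*Proof.* Let $\theta$ be a sufficiently small constant times $\delta^2$. Let $L$ be the Laplacian of $w$, and put $\Sigma=(\theta^2L+\mathrm{Id})^{-1}$ and $P=\mathcal N(0,\Sigma)$. For $z\in\mathbb R^V$ and $e=\{u,v\}$, define
$$\varphi_e(z)=\min\{\sqrt\theta\,(z_u-z_v)^2,1\},\qquad\Gamma_\pm(z)=\pm\theta\sum_e(\xi_e-w_e)\varphi_e(z)-\theta^2\sum_ew_e\varphi_e(z).$$
By Lemma 1 and Markov's inequality, with probability at least $1-2e^{-n}$ both signs satisfy $\mathbb E_{z\sim P}\,e^{\Gamma_\pm(z)}\le e^n$. Fix such an outcome $\xi$.

Given $X$, let $Q=\mathcal N(0,\Sigma+X)$. The formula for Gaussian relative entropy gives
$$\mathrm{KL}(Q\|P)\le\tfrac12\mathrm{tr}(\Sigma^{-1}X)=\theta^2\mathrm{cut}_w(X)+n/2.$$
By Jensen's inequality,
$$\mathbb E_Q\Gamma_\pm\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^{\Gamma_\pm}\le\theta^2\mathrm{cut}_w(X)+2n.\tag{10}$$

Under $Q$, the difference $z_u-z_v$ is a centered Gaussian with variance
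$$\nu_e=2(1-X_{uv})+r_e,\qquad r_e=(\mathbf 1_u-\mathbf 1_v)^\top\Sigma(\mathbf 1_u-\mathbf 1_v).$$
Here $0\le r_e\le2$, so $\nu_e\le6$. Also $\sum_ew_er_e=\mathrm{tr}(L\Sigma)\le n/\theta^2$.

Put $g_e=\mathbb E_Q\varphi_e/\sqrt\theta$. Using $t-t^2\le\min\{t,1\}\le t$ and the fourth moment $3\nu_e^2$, we get
$$(1-18\sqrt\theta)\,\nu_e\le g_e\le\nu_e.$$
Dividing (10) by $\theta^{3/2}$ gives
$$\Big|\sum_e(\xi_e-w_e)g_e\Big|\le\theta\sum_ew_eg_e+\sqrt\theta\,\mathrm{cut}_w(X)+2n/\theta^{3/2}.$$
Replacing $g_e$ by $\nu_e$ changes each of the nonnegative sums $\sum\xi_eg_e$ and $\sum w_eg_e$ by a factor $1+O(\sqrt\theta)$. Since $\sum w_e\nu_e\le2\,\mathrm{cut}_w(X)+n/\theta^2$, it follows that
$$\Big|\sum_e(\xi_e-w_e)\nu_e\Big|\le O(\sqrt\theta)\,\mathrm{cut}_w(X)+O(n/\theta^2).\tag{11}$$

For the all-ones matrix, (11) shows that $\sum_e\xi_er_e=O(n/\theta^2)$. For general $X$, removing the terms $r_e$ from (11) therefore costs only $O(n/\theta^2)$. What remains on the left is $2|\mathrm{cut}_\xi(X)-\mathrm{cut}_w(X)|$. ∎

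Rao et al. show that $\mathbb E[\mathrm{OPT}(G')]\ge p^3\mathrm{OPT}(G)/9$. With an additive error, the factor $p^3/9$ improves to nearly $p$.

**Lemma 8.** *For $\delta,\beta$ as in Lemma 7, with probability at least $1-4e^{-n}$,*
$$\mathrm{OPT}(G')\ge(1-\delta)^2p\,\mathrm{OPT}(G)-O(\beta n).$$

*Proof.* Expose the positive edges of $G'$, and assume the conclusion of Lemma 7 for $w=pA$ and $\xi=A'$. Let $\mathcal K$ be the family of clusterings whose clusters are connected by these edges. Splitting a cluster into its positive components cannot raise the cost, so $\mathcal K$ contains an optimum of $G'$.

Let $\eta=\delta^2$. As an auxiliary experiment, retain each positive edge of $G'$ with probability $1-e^{-\eta}\ge\eta/2$. The components form a given $\mathcal C\in\mathcal K$ whenever a fixed spanning tree of each cluster is retained and no edge between clusters is retained. These events are disjoint for different $\mathcal C$, so
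$$\sum_{\mathcal C\in\mathcal K}(\eta/2)^ne^{-\eta\,\mathrm{cut}_{A'}(\mathcal C)}\le1.\tag{12}$$

Now expose the negative edges. Let $\mathrm{neg}(\mathcal C)$ and $\mathrm{neg}'(\mathcal C)$ count the negative edges inside clusters in $G$ and $G'$. Apply Lemma 1 with $\theta=\delta$ and $y=\eta\,\mathrm{cut}_{A'}(\mathcal C)+n\ln(2e/\eta)$. By (12), with probability at least $1-2e^{-n}$, all $\mathcal C\in\mathcal K$ satisfy
$$\mathrm{neg}'(\mathcal C)\ge(1-\delta)p\,\mathrm{neg}(\mathcal C)-\delta\,\mathrm{cut}_{A'}(\mathcal C)-O(\beta n).$$
Add $\mathrm{cut}_{A'}(\mathcal C)$ to both sides, and use $\mathrm{cut}_{A'}(\mathcal C)\ge(1-\delta)p\,\mathrm{cut}_A(\mathcal C)-\beta n$. ∎

### 3.2 Reduction to complete graphs

For $W\in[0,1]^{\binom V2}$, define
$$F(W)=\max_X\Big(|\mathrm{cut}_{A'}(X)-p\,\mathrm{cut}_W(X)|-\delta p\,\mathrm{cut}_W(X)\Big),$$
where $X$ ranges over correlation matrices.

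> **Algorithm 2: Clustering through a complete instance**
>
> **Input:** $G'$, $q$, and $\delta$.
> **Output:** A clustering of $V$.
>
> 1. For each integer $0\le m\le\binom n2$, minimize $F(W)$ subject to $|W|=m$, up to additive error $1$. Estimate the resulting value up to error $1$.
> 2. Keep the solution $W$ with the largest $m$ whose estimate is at most $\beta n+2$.
> 3. Draw a complete signed graph $\hat G$, making each pair $e$ positive independently with probability $W_e$. Repeat, at most $n$ times, until it has at least $|W|-n$ positive edges.
> 4. Return the output of the $\alpha$-approximation on $\hat G$.
>
> If step 2 or 3 fails, return any clustering.

The function $F$ is a maximum of affine functions whose gradients have bounded entries. Two semidefinite programs give its approximate value and an approximate subgradient. The domain has diameter at most $n$, so projected subgradient descent performs step 1 in polynomial time.

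If the given algorithm has ratio $\alpha$ only in expectation, we take the best of $O(n/\delta)$ runs. Its ratio is then at most $(1+\delta)\alpha$, except with probability $e^{-n}$.

*Proof of Theorem 4.* Choose $\delta=\Theta(\varepsilon/\alpha)$ sufficiently small. Each event assumed below fails with probability $O(2^{-n})$.

**Step 1: The constructed instance.** Lemma 7 gives $F(A)\le\beta n$. The algorithm therefore finds $W$ with $|W|\ge|A|$ and $F(W)\le\beta n+3$.

By Chebyshev's inequality, each draw in step 3 is accepted with probability at least $1/2$. Conditioning on acceptance at most doubles the failure probability of Lemma 7. We may thus assume its conclusion for $W$ and the indicator $\hat A$ of the positive edges of $\hat G$.

Chaining the comparisons of $pA$ with $A'$, of $A'$ with $pW$, and of $W$ with $\hat A$ gives
$$|\mathrm{cut}_{\hat A}(X)-\mathrm{cut}_A(X)|\le O(\delta)\,\mathrm{cut}_A(X)+O(\beta n/p)$$
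for all $X$. Put $d=|\hat A|-|A|$, so $d\ge-n$. Every clustering $\mathcal D$ has $\mathrm{cut}_A(\mathcal D)\le\mathrm{cost}_G(\mathcal D)$. By (9),
$$|\mathrm{cost}_{\hat G}(\mathcal D)+d-\mathrm{cost}_G(\mathcal D)|\le O(\delta)\,\mathrm{cost}_G(\mathcal D)+O(\beta n/p).\tag{13}$$

**Step 2: The cost on $G$.** Let $\mathcal C$ be the output and $\mathcal C^*$ an optimum of $G$. Since $d\ge-n$ and $\alpha\ge1$,
$$\mathrm{cost}_{\hat G}(\mathcal C)+d\le\alpha\big(\mathrm{cost}_{\hat G}(\mathcal C^*)+d\big)+\alpha n.$$
Applying (13) on both sides proves the second claim:
$$\mathrm{cost}_G(\mathcal C)\le(1+O(\delta))\,\alpha\,\mathrm{OPT}(G)+O_\varepsilon(n/p).\tag{14}$$

**Step 3: The cost on $G'$.** The positive disagreements of $\mathcal C$ in $G'$ number at most $(1+\delta)p\,\mathrm{cut}_A(\mathcal C)+\beta n$. The algorithm never reads the negative edges of $G'$, so $\mathcal C$ is independent of them. Lemma 1 with $\theta=\delta$ and $y=n$ gives $\mathrm{neg}'(\mathcal C)\le(1+\delta)p\,\mathrm{neg}(\mathcal C)+n/\delta$. Hence
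$$\mathrm{cost}_{G'}(\mathcal C)\le(1+\delta)p\,\mathrm{cost}_G(\mathcal C)+O_\varepsilon(n).$$
Substituting (14) and then Lemma 8 proves the first claim. ∎
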